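# Are John's Sphericity Test and Roy's Two-Sided Test Unbiased?

Claude

*Autonomous unpublished manuscript*

## Abstract

A test is unbiased if its power never falls below its size. The likelihood ratio test for sphericity of a Gaussian covariance has been known to be unbiased since 1966. To our knowledge, the question has remained open in general dimension for two other standard procedures: John's locally best invariant test of sphericity (1971) and Roy's two-sided test for equality of two covariances (1953).

A power function can be read as the population loss of a preconditioner, a view suggested by the analysis of looped Transformers. We prove that every Schur-convex sphericity test is unbiased for all sample sizes and dimensions, and that its power is monotone in each ratio of consecutive population eigenvalues. This covers John's test, the condition number test and the scaled largest eigenvalue test. We also prove that Roy's test with locally unbiased cutoffs is unbiased, except possibly when both degrees of freedom equal the dimension. The main tool is a correlation inequality for Wishart spectra in the majorization order.

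## 1 Introduction

Let $S$ be a $d\times d$ Wishart matrix with $n$ degrees of freedom and covariance $\Sigma$. The sphericity hypothesis says that $\Sigma$ is a multiple of the identity. The likelihood ratio test of Mauchly (1940) is unbiased (Gleser, 1966; Sugiura and Nagao, 1968), and its power is monotone in the ratios of consecutive eigenvalues of $\Sigma$ (Carter and Srivastava, 1977). The proofs depend on the determinant in Mauchly's statistic.

John's test rejects when $\operatorname{tr}S^2/(\operatorname{tr}S)^2$ is large. It is locally best invariant (John, 1971; Sugiura, 1972), and it remains usable when $d>n$ (Ledoit and Wolf, 2002). Roy's test compares two Wishart matrices through the extreme eigenvalues of $S_1S_2^{-1}$ (Roy, 1953, 1957). Local and asymptotic power calculations do not exclude an alternative under which these tests reject less often than under the null. *Can such an alternative exist?*

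Our question is suggested by Gatmiry et al. (2024), who study a linear Transformer that applies one layer $L$ times. They analyse the loss

$$\mathbb E\operatorname{tr}\big(I-A^{1/2}\widehat\Sigma A^{1/2}\big)^{2L},\tag{1}$$

where $\widehat\Sigma$ is a sample covariance and $A$ is a preconditioner. They use Wishart moments to locate the minimizer near the inverse population covariance. They then control the gradient by comparing the sample matrix with the population eigenbasis.

Once the scale of $A$ is tuned, the trace in (1) is equivalent to John's statistic for $L=1$, and it yields the condition number as $L\to\infty$. Unbiasedness says that the inverse population covariance minimizes the *tail probabilities* of this loss. The estimates of Gatmiry et al. need $n$ much larger than $d$ and carry error terms, whereas we work with exact order relations. Our contributions are as follows.

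- Every nontrivial Schur-convex sphericity test is strictly unbiased, also when $d>n$. Its power is monotone in every ratio of consecutive population eigenvalues.
- A Schur-convex test of $\Sigma=I$ is unbiased if and only if it is unbiased against multiples of the identity.
- Roy's two-sample test is unbiased if and only if it is locally unbiased, provided that one sample has more than $d$ degrees of freedom.
- Any two bounded Schur-convex functions of the normalized spectrum of a white Wishart matrix are nonnegatively correlated. The same holds for all fixed-trace $\beta$-Laguerre ensembles.

## 2 Related Work

**Unbiasedness of covariance tests.** Two-sided results for determinantal criteria include those cited above, Das Gupta and Giri (1973) and Perlman (1980). For $d=2$, John's test coincides with Mauchly's. Anderson and Das Gupta (1964) prove monotonicity for one-sided root tests. Chu and Pillai (1979) compare two-sided two-sample tests numerically in the bivariate case. Onatski, Moreira and Hallin (2013) compute asymptotic powers of sphericity tests under spiked alternatives.

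**Correlation inequalities in testing.** Deducing unbiasedness from a positive correlation between the test and the likelihood ratio is the method of Perlman and Olkin (1980). They order eigenvalues coordinatewise, which suits one-sided alternatives. Cohen and Sackrowitz (1987) use majorization for independent scalar observations conditioned on their sum. Both works use the FKG lattice condition, which fails in our setting (Section 4).

**Random partitions and eigenvectors.** The growth process in our proof belongs to the theory of $z$-measures (Kerov, 2000; Borodin and Olshanski, 2005). Its law and its limit are known, and we rederive them for completeness. Our comparison of its transition probabilities adapts the argument of Bufetov and Gorin (2015) for the Young graph. O'Donnell and Wright (2016) prove a related majorization theorem. We also use the eigenvector moment flow of Bourgade and Yau (2017). The case $H=D$ of Lemma 4.5 is essentially due to Sheena and Takemura (1992).

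## 3 Preliminaries

### 3.1 Wishart spectra

Let $n,d\ge2$, $q=\min(n,d)$ and $m=\max(n,d)$. We write $S\sim W_d(n,\Sigma)$ if $S=X^\top X$, where the $n$ rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma\succ0$. If the mean is estimated, $n$ is the sample size minus one.

The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_d$, and the nonzero eigenvalues of $S$ are $\ell_1\ge\dots\ge\ell_q$. Put $T=\operatorname{tr}S$ and $v=\ell/T$. Then $v$ lies in

$$\Delta=\Big\{v\in\mathbb R^q:\ v_1\ge\dots\ge v_q\ge0,\ \sum_i v_i=1\Big\}.$$

For $\theta,\gamma>0$, let $\mu_{\theta,\gamma}$ be the probability measure on $\Delta$ with density proportional to

$$\prod_{i<j}(v_i-v_j)^{2\theta}\prod_i v_i^{\gamma-1}.\tag{2}$$

When $\Sigma=I$, the joint eigenvalue density (Muirhead, 1982, Chapter 3) shows that $T\sim\chi^2_{nd}$ is independent of $v$, and that $v$ has law $\mu:=\mu_{1/2,\,(m-q+1)/2}$.

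### 3.2 Schur-convex tests

Let $s_k(v)=v_1+\dots+v_k$. We write $v\prec v'$ if $s_k(v)\le s_k(v')$ for all $k$, with equality at $k=q$. The coordinates $s=(s_1,\dots,s_{q-1})$ identify $\Delta$ with a convex polytope in $\mathbb R^{q-1}$, on which $\prec$ is the coordinatewise order.

A function on $\Delta$ is *Schur-convex* if it is nondecreasing for $\prec$. A function $g(\ell)$ is Schur-convex if $v\mapsto g(tv)$ is Schur-convex for every $t>0$. Every symmetric quasi-convex function is Schur-convex, because $v\prec v'$ places $v$ in the convex hull of the permutations of $v'$ (Marshall, Olkin and Arnold, 2011).

A test is a Borel function $g(\ell)\in[0,1]$, the probability of rejection. Its power is $\pi(\Sigma)=\mathbb E_\Sigma\, g$. A sphericity test depends on $v$ only.

### 3.3 Test statistics as looped losses

Define the $L$-step loss with tuned step size by

$$J_L(v)=\min_{\eta\in\mathbb R}\ \sum_{i=1}^q(1-\eta v_i)^{2L}.$$

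**Proposition 3.1.** *Each $J_L$ is Schur-convex. Moreover,*

$$J_1(v)=q-\frac1{\sum_i v_i^2},\qquad \lim_{L\to\infty}J_L(v)^{1/(2L)}=\frac{v_1-v_q}{v_1+v_q}.$$

*Proof.* For fixed $\eta$ the sum is symmetric and convex in $v$, and a minimum of Schur-convex functions is Schur-convex. The first formula is the minimum of a quadratic. For the second, the $2L$-norm and the maximum norm on $\mathbb R^q$ differ by a factor of at most $q^{1/(2L)}$, and $\max_i|1-\eta v_i|$ is minimized at $\eta=2/(v_1+v_q)$. ∎

Preconditioning data of covariance $\Sigma^*$ by $A$ produces the covariance $\Sigma=A^{1/2}\Sigma^*A^{1/2}$. The sphericity hypothesis thus corresponds to $A\propto(\Sigma^*)^{-1}$, and every other preconditioner is an alternative.

### 3.4 Unbiasedness and monotonicity

| Result | Setting | Range | Conclusion |
|---|---|---|---|
| Theorem 3.2 | $\Sigma\propto I$ | all $n,d$ | Schur-convex tests are unbiased and have monotone power |
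| Theorem 3.3 | $\Sigma=I$ | all $n,d$ | Only scalar alternatives need checking |
| Theorem 3.4 | $\Sigma_1=\Sigma_2$ | $n_1,n_2\ge d$, not both $d$ | Roy's locally unbiased test is unbiased |

**Theorem 3.2 (Sphericity).** *Let $g:\Delta\to[0,1]$ be Schur-convex.*

1. *We have $\pi(\Sigma)\ge\pi(I)$. The inequality is strict unless $\Sigma\propto I$ or $g$ is constant $\mu$-almost everywhere.*
2. *If $\sigma'_i/\sigma'_{i+1}\ge\sigma_i/\sigma_{i+1}$ for all $i<d$, then $\pi(\Sigma')\ge\pi(\Sigma)$.*

*Remark.* John's test is $g=\mathbf 1\{\sum_i v_i^2>\tau\}$. Taking $g=\mathbf 1\{J_L>\tau\}$ shows that, among fixed preconditioners, the inverse population covariance makes $J_L$ stochastically smallest. This holds for all $n$, $d$ and $L$.

**Theorem 3.3 (Reduction to scalar covariances).** *Let $g(\ell)\in[0,1]$ be Schur-convex. Let $W\sim W_d(n,I)$ and $C=\operatorname{tr}(\Sigma W)/\operatorname{tr}W$. Then*

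$$\pi(\Sigma)\ \ge\ \mathbb E\,\pi(CI)\ \ge\ \min_{\sigma_d\le c\le\sigma_1}\pi(cI).$$

*In particular, $g$ is an unbiased test of $\Sigma=I$ if and only if $\pi(cI)\ge\pi(I)$ for all $c>0$.*

*Remark.* If $c_*$ minimizes $c\mapsto\pi(cI)$, the rescaled test $g(c_*\ell)$ is unbiased, since its power at $\Sigma$ is $\pi(c_*\Sigma)$.

For the two-sample problem, let $S_i\sim W_d(n_i,\Sigma_i)$, $i=1,2$, be independent. Given $0<a<b<\infty$, Roy's test accepts $\Sigma_1=\Sigma_2$ when

$$aS_2\preceq S_1\preceq bS_2$$

in the positive semidefinite order. Let $\Psi(a,b)$ be its acceptance probability under the null. The local unbiasedness condition is

$$\frac{d}{dc}\Psi(ca,cb)\Big|_{c=1}=0.\tag{3}$$

**Theorem 3.4 (Roy's test).** *Suppose that $n_1,n_2\ge d$ and $\max(n_1,n_2)>d$. Roy's test is unbiased against all pairs $(\Sigma_1,\Sigma_2)$ if and only if (3) holds. For each $\alpha\in(0,1)$, exactly one pair $(a,b)$ satisfies (3) and has size $\alpha$. When $n_1=n_2$, condition (3) is equivalent to $ab=1$.*

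## 4 Proof Ideas

The argument has three parts.

- We construct the null spectrum as a limit of monotone functions of independent random variables. This gives a correlation inequality.
- The likelihood ratio of the spectrum is Schur-convex. The correlation inequality then locates the minimum of the power.
- The derivative of the power depends on how sample eigenvectors align with population eigenvectors. We show that these alignments are ordered, which fixes its sign.

**Theorem 4.1 (Correlation inequality).** *For all $\theta,\gamma>0$ and all bounded Schur-convex $f,g$ on $\Delta$,*

$$\operatorname{Cov}_{\mu_{\theta,\gamma}}(f,g)\ge0.$$

The FKG theorem would require the logarithm of (2) to have nonnegative mixed derivatives in $s$. This fails. For $q=4$ and equal gaps $v_i-v_{i+1}=\delta$, the derivative in $s_1$ and $s_3$ is $2\theta\delta^{-2}(\tfrac14-\tfrac19-1+\tfrac14)<0$.

We work with high moments instead. The moment $\mathbb E(\operatorname{tr}W)^N$ splits into positive zonal polynomial terms, one for each partition $\kappa$ of $N$. After normalization, these terms give the law of the process below, with the parameters of $\mu$. This explains the construction, but the proofs use only its explicit definition.

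For a partition $\kappa=(\kappa_1\ge\dots\ge\kappa_q\ge0)$ of $N$, put $x_i=\kappa_i+\theta(q-i)$ and

$$p_i(\kappa)=\frac{x_i+\gamma}{z_N}\prod_{j\ne i}\Big(1+\frac{\theta}{x_i-x_j}\Big),\qquad z_N=N+q\gamma+\theta q(q-1).\tag{4}$$

Start from $\kappa^{(0)}=0$. Obtain $\kappa^{(N+1)}$ by adding one to coordinate $i$ of $\kappa^{(N)}$ with probability $p_i(\kappa^{(N)})$.

**Lemma 4.2 (Limit of the process).** *Formula (4) defines a Markov chain on partitions, and $\kappa^{(N)}/N$ converges in law to $\mu_{\theta,\gamma}$.*

Let $F_k=p_1+\dots+p_k$. For $U\in(0,1]$, let $\Phi(\kappa,U)=\kappa+e_i$, where $i$ is the smallest index with $U\le F_i(\kappa)$. If $U$ is uniform, this is one step of the chain.

**Lemma 4.3 (Monotone update).** *If $\kappa\prec\kappa'$ and $U\ge U'$, then $\Phi(\kappa,U)\prec\Phi(\kappa',U')$.*

Thus $\kappa^{(N)}$ is a monotone function of $N$ independent uniform variables, and Harris's inequality gives Theorem 4.1. To pass to testing, let $dO$ be Haar probability measure on the orthogonal group of $\mathbb R^d$, and let $o_j$ be the $j$th column of $O$.

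**Lemma 4.4 (Likelihood ratio).** *Let $K=\Sigma^{-1}$. The law of $\ell$ under $\Sigma$ has density*

$$R(\ell)=(\det K)^{n/2}\int\exp\Big(\frac12\sum_{j\le q}\ell_j\,(1-o_j^\top Ko_j)\Big)\,dO$$

*with respect to its law under $I$. The function $R$ is symmetric and convex.*

The last lemma supplies the sign of the derivative in Theorem 3.2(2).

**Lemma 4.5 (Ordered alignment).** *Let $D,H,\Lambda$ be real diagonal $d\times d$ matrices with nonincreasing diagonals. If $O$ has density proportional to $\exp\operatorname{tr}(DO\Lambda O^\top)$, then $\mathbb E[o_j^\top Ho_j]$ is nonincreasing in $j$.*

### 4.1 From one sample to two

Roy's acceptance region is jointly convex in $(S_1,S_2)$. Integrating out a sample with a log-concave density leaves a randomized Schur-convex test based on the other sample. Theorem 3.3 then reduces the problem to proportional covariances. Along that one-parameter family, the acceptance probability is log-concave in the logarithm of the ratio.

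## 5 Examples

### 5.1 Tests covered

Theorem 3.2 applies to the tests that reject for large values of any of the following:

- $\sum_i v_i^k$ with $k>1$, which includes John's statistic;
- the scaled largest eigenvalue $v_1$;
- the condition number $v_1/v_q$;
- the looped losses $J_L$;
- $-\prod_i v_i$, which for $n\ge d$ recovers the known results for Mauchly's test.

Theorem 3.3 applies to $\operatorname{tr}(I-S/n)^{2L}$, whose case $L=1$ is the statistic of Nagao (1973). It also applies to the modification of Ledoit and Wolf (2002), which adds a function of the trace.

### 5.2 The order on covariances matters

Part 2 of Theorem 3.2 fails if its hypothesis is replaced by majorization of the logarithms of the eigenvalues. Take $d=3$, $n\ge3$, $\Sigma=\operatorname{diag}(1,\varepsilon,\varepsilon)$ and $\Sigma'=\operatorname{diag}(1,1,\varepsilon^2)$. Then $\log\sigma\prec\log\sigma'$ for $\varepsilon<1$.

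As $\varepsilon\to0$, John's statistic tends to $1$ under $\Sigma$. Under $\Sigma'$, it converges to a continuous law with support $[1/2,1]$. For any cutoff $\tau\in(1/2,1)$, the power under $\Sigma'$ is therefore eventually smaller.

### 5.3 Local unbiasedness does not suffice for every test

Take $d=2$ and $n_1=n_2$. Accept when $|\operatorname{tr}S_1(S_1+S_2)^{-1}-1|\le\tau$, where $0<\tau<1$. This test is symmetric in the two samples, so it satisfies the analogue of (3).

Now let $\Sigma_1=\operatorname{diag}(t,1/t)$, $\Sigma_2=I$ and $t\to\infty$. The eigenvalues of $S_1S_2^{-1}$ tend in probability to $\infty$ and $0$. The trace above tends to $1$, so the power tends to zero and the test is biased.

## 6 Conclusion

John's test is unbiased for every sample size and dimension, and its power is monotone in the population eigenvalue ratios. The same holds for every Schur-convex sphericity test. Roy's two-sample test is unbiased when its cutoffs are locally unbiased, with one boundary case unresolved: our proof does not cover $n_1=n_2=d$, where neither Wishart density is log-concave. We also do not address tests comparing three or more covariance matrices.

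## Appendix A. Positive Correlation and Power of Covariance Tests

Besides the classical Wishart densities, we use four published results.

**(F1)** (Harris, 1960.) Two bounded functions of independent real random variables, both nonincreasing in each variable, have nonnegative covariance.

**(F2)** (Brylawski, 1973.) If $\kappa\prec\kappa'$ are partitions of $N$, one can pass from $\kappa$ to $\kappa'$ through partitions by moves that add $e_r-e_t$ with $r<t$.

**(F3)** (Prékopa, 1973.) Integrating a log-concave function over some of its variables gives a log-concave function of the others.

**(F4)** (Bourgade and Yau, 2017, Theorem 2.3 and the one-particle case of Theorem 3.1, with time rescaled.) Let $B(t)$ be a real symmetric matrix such that $B_{ij}$, $i<j$, and $B_{ii}/\sqrt2$ are independent standard Brownian motions. Let $D$ be symmetric with distinct eigenvalues. Almost surely, the eigenvalues $\lambda_1(t)>\dots>\lambda_d(t)$ of $D+B(t)$ never collide. Let $o_j(t)$ be unit eigenvectors and fix a vector $z$. Conditionally on the whole eigenvalue path, the functions $f_j(t)=\mathbb E[\langle z,o_j(t)\rangle^2\mid\lambda(\cdot)]$ satisfy

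$$f_j'=\sum_{k\ne j}c_{jk}(f_k-f_j),\qquad c_{jk}=(\lambda_j-\lambda_k)^{-2}.\tag{5}$$

### A.1 The growth process

**Proof of Lemma 4.2.** For distinct $x_1,\dots,x_q$ and $t\ne0$, put $P_i(t)=\prod_{j\ne i}(1+t/(x_i-x_j))$. Partial fractions give

$$\prod_j\Big(1+\frac t{z-x_j}\Big)=1+t\sum_i\frac{P_i(t)}{z-x_i}.$$

Comparing the coefficients of $z^{-1}$ and $z^{-2}$ at infinity yields

$$\sum_iP_i(t)=q,\qquad\sum_ix_iP_i(t)=\sum_ix_i+t\binom q2.\tag{6}$$

*The chain is well defined.* For a partition of $N$ we have $\sum_ix_i=N+\theta\binom q2$. So (6) with $t=\theta$ gives $\sum_ip_i=1$. Since $x_j-x_i\ge\theta$ for $j<i$, every factor in (4) is nonnegative. If $\kappa_{i-1}=\kappa_i$, the factor with $j=i-1$ vanishes. Hence the chain stays on partitions.

*The law at time $N$.* We claim that $\mathbb P(\kappa^{(N)}=\kappa)$ is proportional to

$$w(\kappa)=\prod_{i<j}h(x_i-x_j)\prod_i\frac{\Gamma(x_i+\gamma)}{\Gamma(x_i+1)},\qquad h(u)=\frac{u\,\Gamma(u+\theta)}{\Gamma(u+1-\theta)}.$$

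This is trivial for $N=0$. Let $\kappa$ be a partition of $N+1$ with coordinates $x$. The recursion for $\Gamma$ gives

$$\frac{h(u-1)}{h(u)}\Big(1+\frac\theta{u-1}\Big)=1-\frac\theta u,\qquad \frac{h(u+1)}{h(u)}\Big(1-\frac\theta{u+1}\Big)=1+\frac\theta u.$$

Suppose that $\kappa-e_i$ is a partition. Apply the first identity with $u=x_i-x_j$ for $j>i$, and the second with $u=x_j-x_i$ for $j<i$. We obtain

$$w(\kappa-e_i)\,p_i(\kappa-e_i)=w(\kappa)\,\frac{x_iP_i(-\theta)}{z_N}.$$

If $\kappa-e_i$ is not a partition, then either $x_i-x_{i+1}=\theta$, or $i=q$ and $x_q=0$. In both cases the right side vanishes. By (6), the sum of the right side over all $i$ is $w(\kappa)(N+1)/z_N$. The factor $(N+1)/z_N$ does not depend on $\kappa$, so the claim follows by induction.

*The limit.* For $y=(y_2,\dots,y_q)\in(0,2)^{q-1}$, set $\kappa_i=\lfloor Ny_i\rfloor$ for $i\ge2$ and $\kappa_1=N-\sum_{i\ge2}\kappa_i$. Define

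$$w_N(y)=N^{-\theta q(q-1)-q(\gamma-1)}\,w(\kappa)$$

if $\kappa$ is a partition, and $w_N(y)=0$ otherwise. If the $\xi_i$ are independent and uniform on $(0,1)$, the vector $((\kappa_i^{(N)}+\xi_i)/N)_{i\ge2}$ has density proportional to $w_N$.

At infinity, $h(u)\sim u^{2\theta}$ and $\Gamma(x+\gamma)/\Gamma(x+1)\sim x^{\gamma-1}$. Hence $w_N(y)$ converges almost everywhere to (2) at $v=(1-\sum_i y_i,\,y)$, extended by zero outside $\Delta$.

For domination, let $M$ denote constants depending only on $q,\theta,\gamma$. We have $h(u)\le Mu^{2\theta}$ for $u\ge\theta$, and $\Gamma(x+\gamma)/\Gamma(x+1)\le M(1+x)^{\gamma-1}$ for $x\ge0$. Also $N/q\le1+x_1\le MN$, and $Ny_i\le1+x_i\le MN$ for $i\ge2$. Therefore

$$w_N(y)\le M\prod_{i\ge2}\big(1+y_i^{\gamma-1}\big),$$

which is integrable. The normalized densities converge in $L^1$. The perturbations $\xi_i/N$ tend to zero, so the lemma follows. ∎

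**Proof of Lemma 4.3.** By definition,

$$s_k(\Phi(\kappa,U))=s_k(\kappa)+\mathbf 1\{U\le F_k(\kappa)\}.\tag{7}$$

This is nonincreasing in $U$, so we may take $U=U'$. By (F2) and transitivity, we may also take $\kappa'=\kappa+e_r-e_t$ with $r<t$. We check that (7) does not decrease when $\kappa$ is replaced by $\kappa'$.

*Case $r\le k<t$.* Here $s_k(\kappa')=s_k(\kappa)+1$, which suffices.

*Case $k<r$.* Here $s_k(\kappa')=s_k(\kappa)$. For $i\le k$, only the factors $j=r$ and $j=t$ in (4) change. The gaps $x_i-x_r<x_i-x_t$ decrease and increase by one, respectively, and both remain at least $\theta$. The function $1+\theta/u$ is log-convex for $u>0$, so the product of the two factors does not decrease. Thus $p_i(\kappa')\ge p_i(\kappa)$ for all $i\le k$, and $F_k(\kappa')\ge F_k(\kappa)$.

*Case $k\ge t$.* Again $s_k(\kappa')=s_k(\kappa)$. For $i>k$, the gaps $x_t-x_i<x_r-x_i$ decrease and increase by one, respectively, and both remain at least $\theta$. The function $1-\theta/u$ is log-concave on $[\theta,\infty)$, so $p_i(\kappa')\le p_i(\kappa)$. Since $F_k=1-\sum_{i>k}p_i$, we again have $F_k(\kappa')\ge F_k(\kappa)$. ∎

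### A.2 The correlation inequality

**Lemma A.1.** *In the coordinates $s$, every Schur-convex $g:\Delta\to[0,1]$ extends to a coordinatewise nondecreasing function $G:\mathbb R^{q-1}\to[0,1]$ that is continuous almost everywhere.*

*Proof.* Put $G(s)=\sup\{g(v):v\in\Delta,\ s(v)\le s\}$, with $\sup\emptyset=0$. This is a nondecreasing extension. If $t\mapsto G(s+t\mathbf 1)$ is continuous at $0$, then monotonicity makes $G$ continuous at $s$. Each line parallel to $\mathbf 1$ therefore contains only countably many discontinuities of $G$. The set of discontinuities is Borel, so it is null by Fubini's theorem. ∎

**Proof of Theorem 4.1.** After increasing affine changes, $f$ and $g$ take values in $[0,1]$. Generate the chain by $\kappa^{(N)}=\Phi(\kappa^{(N-1)},U_N)$, with independent uniform variables $U_N$. By Lemma 4.3 and induction, $f(\kappa^{(N)}/N)$ and $g(\kappa^{(N)}/N)$ are nonincreasing in each of $U_1,\dots,U_N$. Their covariance is nonnegative by (F1).

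The measure $\mu_{\theta,\gamma}$ has a density. By Lemma A.1, the functions $f$, $g$ and $fg$ are therefore continuous $\mu_{\theta,\gamma}$-almost everywhere. Their expectations converge by Lemma 4.2, which proves the theorem. ∎

### A.3 Unbiasedness for one sample

**Proof of Lemma 4.4.** Under $\Sigma=I$, orthogonal invariance lets us represent $S=\sum_{j\le q}\ell_jo_jo_j^\top$, with $O$ Haar distributed and independent of $\ell$. The Gaussian likelihood ratio of $\Sigma$ against $I$ is

$$(\det K)^{n/2}\exp\big(\tfrac12\operatorname{tr}((I-K)S)\big).\tag{8}$$

Integrating over $O$ gives $R$. It is a mixture of exponentials of linear functions, hence convex. It is symmetric because permuting the columns of $O$ preserves Haar measure. ∎

**Proof of Theorem 3.3.** Put $\bar g(t)=\int g(tv)\,d\mu(v)$. For fixed $t>0$, both $g(tv)$ and $R(tv)$ are bounded Schur-convex functions of $v$. Theorem 4.1 gives

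$$\int g(tv)R(tv)\,d\mu(v)\ \ge\ \bar g(t)\int R(tv)\,d\mu(v).$$

Integrate over $t\sim\chi^2_{nd}$. By Lemma 4.4,

$$\pi(\Sigma)\ \ge\ \mathbb E_I[\bar g(T)R(\ell)]=\mathbb E_\Sigma\,\bar g(T).$$

Write $W=Z^\top Z$, with $Z$ a standard Gaussian matrix. Under $\Sigma$, the trace $T$ has the law of $\operatorname{tr}(\Sigma W)=C\operatorname{tr}W$. The variable $C$ depends only on $Z/\|Z\|_F$, so it is independent of $\operatorname{tr}W=\|Z\|_F^2$. For fixed $c$ we have $\mathbb E\,\bar g(c\operatorname{tr}W)=\pi(cI)$. Hence $\mathbb E_\Sigma\,\bar g(T)=\mathbb E\,\pi(CI)$. Finally, $\sigma_d\le C\le\sigma_1$. ∎

**Proof of Theorem 3.2(1).** A sphericity test has $\pi(cI)=\pi(I)$, so the inequality follows from Theorem 3.3. It remains to prove strictness.

Integrating $R(Tv)$ over $T\sim\chi^2_{nd}$ shows that the law of $v$ under $\Sigma$ has $\mu$-density

$$\rho(v)=(\det K)^{n/2}\int\Big(\sum_jv_j\,o_j^\top Ko_j\Big)^{-nd/2}dO.$$

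Thus $\pi(\Sigma)-\pi(I)=\operatorname{Cov}_\mu(g,\rho)$. The function $\rho$ is smooth and symmetric on the probability simplex.

Suppose that $K$ is not scalar. Then $o_k^\top Ko_k\ne o_{k+1}^\top Ko_{k+1}$ on a nonempty open set of matrices $O$. So $\rho$ has a strictly positive second derivative in the direction $e_k-e_{k+1}$. By symmetry, its first derivative in that direction vanishes when $v_k=v_{k+1}$. This first derivative is $\partial\rho/\partial s_k$, which is therefore strictly positive in the interior of $\Delta$.

Let $\psi$ be smooth with compact support in the interior of $\Delta$. For small $\varepsilon>0$, both $\rho+\varepsilon\psi$ and $\rho-\varepsilon\psi$ have nonnegative partial derivatives in $s$. As $\Delta$ is convex, both are Schur-convex. Theorem 4.1 gives

$$\operatorname{Cov}_\mu(g,\rho)\ge\varepsilon\,|\operatorname{Cov}_\mu(g,\psi)|.$$

If the left side is zero, then $\operatorname{Cov}_\mu(g,\psi)=0$ for every such $\psi$. This forces $g$ to be constant almost everywhere. ∎

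### A.4 Monotonicity of the power

**Proof of Lemma 4.5.** The expectations are continuous in $D$ and $\Lambda$. It suffices to treat $D$ with distinct entries and almost every $\Lambda$.

Consider $D+B(t)$ as in (F4), and put $f_j(t)=\mathbb E[o_j(t)^\top Ho_j(t)\mid\lambda(\cdot)]$. By linearity these functions satisfy (5), with $f_j(0)=H_{jj}$. Let $\delta_l=f_l-f_{l+1}$ for $1\le l<d$, so that $\delta_l(0)\ge0$. Writing each $f_k-f_j$ as a telescoping sum gives

$$f_j'=\sum_{l<j}\delta_l\sum_{k\le l}c_{jk}-\sum_{l\ge j}\delta_l\sum_{k>l}c_{jk}.$$

Hence $\delta'=M(t)\delta$, where the off-diagonal entries of $M$ are

$$M_{jl}=\sum_{k\le l}(c_{jk}-c_{j+1,k})\quad(l<j),\qquad M_{jl}=\sum_{k>l}(c_{j+1,k}-c_{jk})\quad(l>j).$$

If $k<j$, then $\lambda_k$ is closer to $\lambda_j$ than to $\lambda_{j+1}$. If $k>j+1$, it is closer to $\lambda_{j+1}$. So all off-diagonal entries are nonnegative.

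The eigenvalues do not collide, so $M$ is almost surely continuous on $[0,1/2]$. Choose $\omega$, depending on the path, such that $M(t)+\omega I$ is entrywise nonnegative on this interval. Then $e^{\omega t}\delta(t)$ solves a linear system with nonnegative coefficients and nonnegative initial value. Therefore $\delta(1/2)\ge0$.

The matrix $Y=D+B(1/2)$ has density proportional to $\exp(\operatorname{tr}DY-\tfrac12\operatorname{tr}Y^2)$. Given its ordered eigenvalues $\Lambda$, it is distributed as $O\Lambda O^\top$, with $O$ as in the lemma. By the tower property,

$$\mathbb E\big[o_j^\top Ho_j-o_{j+1}^\top Ho_{j+1}\,\big|\,\Lambda\big]=\mathbb E[\delta_j(1/2)\mid\Lambda]\ge0.$$

The eigenvalues of $Y$ have a positive density on the open ordered chamber, so this holds for almost every $\Lambda$. ∎

**Proof of Theorem 3.2(2).** The power depends only on the eigenvalues of the covariance, so take $\Sigma$ and $\Sigma'$ diagonal. By hypothesis, $H=\operatorname{diag}(\log(\sigma_i'/\sigma_i))$ has a nonincreasing diagonal. For $0\le t\le1$, put

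$$\Sigma_t=\Sigma e^{tH},\qquad S_t=\Sigma_t^{1/2}Z^\top Z\,\Sigma_t^{1/2},$$

where $Z$ is a standard Gaussian $n\times d$ matrix. The diagonal of $\Sigma_t$ is also nonincreasing.

For fixed $t$, the nonzero eigenvalues of $S_t$ are almost surely simple. Let $o_j$ be their unit eigenvectors and put $\beta_j=o_j^\top Ho_j$. Since $\frac d{dt}S_t=(HS_t+S_tH)/2$, we have $\frac d{dt}\ell_j=\ell_j\beta_j$. It follows that

$$\frac{d}{dt}v_j=v_j\sum_iv_i(\beta_j-\beta_i),\qquad\frac d{dt}s_k=\sum_{j\le k<i\le q}v_jv_i(\beta_j-\beta_i).$$

By (8), conditionally on $\ell$, the vectors $o_1,\dots,o_q$ are distributed, up to signs, as the first $q$ columns of the matrix in Lemma 4.5. Here $D=-\tfrac12\Sigma_t^{-1}$ and $\Lambda=\operatorname{diag}(\ell,0,\dots,0)$, and both have nonincreasing diagonals. Hence $\mathbb E[\beta_j-\beta_i\mid\ell]\ge0$ for $j<i$, and so $\mathbb E[\frac d{dt}s_k\mid\ell]\ge0$.

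Suppose first that $g=G(s)$, where $G$ is smooth and nondecreasing with bounded gradient. The $\ell_j$ are also the nonzero eigenvalues of $Z\Sigma_tZ^\top$, so each $\log\ell_j$ is $\|H\|$-Lipschitz in $t$. We may therefore differentiate under the expectation:

$$\frac d{dt}\pi(\Sigma_t)=\sum_{k<q}\mathbb E\Big[\partial_kG(s)\;\mathbb E\Big[\frac d{dt}s_k\,\Big|\,\ell\Big]\Big]\ge0.$$

This gives $\pi(\Sigma')\ge\pi(\Sigma)$.

For general $g$, convolve the extension from Lemma A.1 with a smooth, nonnegative, compactly supported approximate identity. The resulting functions are nondecreasing, have bounded gradients, and converge boundedly to $g$ almost everywhere on $\Delta$. The law of $v$ has a density under both $\Sigma$ and $\Sigma'$, so the inequality passes to the limit. ∎

### A.5 Roy's test

**Proof of Theorem 3.4.** Exchanging the samples replaces $(a,b)$ by $(1/b,1/a)$ and preserves (3). We may therefore assume $n_1\ge d+1$. The test is invariant under simultaneous congruence of $S_1$ and $S_2$, so we may also assume $\Sigma_1=I$.

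*Reduction to proportional covariances.* For $Q\succeq0$, define

$$\varphi(Q)=\mathbb P(aQ\preceq S_1\preceq bQ).$$

On the positive definite cone, $S_1$ has density proportional to $(\det S_1)^{(n_1-d-1)/2}e^{-\operatorname{tr}S_1/2}$. This is log-concave because $n_1\ge d+1$. The constraint is jointly convex in $(Q,S_1)$, so $\varphi$ is log-concave by (F3). It is also invariant under orthogonal conjugation.

Consequently $g(\ell)=1-\varphi(\operatorname{diag}\ell)$ is symmetric and quasi-convex, hence Schur-convex. The power of Roy's test is $\mathbb E\,g(\ell(S_2))$. When $\Sigma_2=cI$, this power equals $1-\Psi(ca,cb)$. Theorem 3.3 now gives, for every $\Sigma_2$,

$$\mathbb P(\text{accept})\le\sup_{c>0}\Psi(ca,cb).\tag{9}$$

*The scalar problem.* Under the null, let $y_1>\dots>y_d$ be the logarithms of the eigenvalues of $S_1S_2^{-1}$. The classical density of these eigenvalues (Muirhead, 1982, Chapter 3) shows that $y$ has density proportional to

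$$\prod_ie^{(n_1-d+1)y_i/2}\,(1+e^{y_i})^{-(n_1+n_2)/2}\ \prod_{i<j}e^{y_i}\big(1-e^{-(y_i-y_j)}\big).$$

Every factor is log-concave on the ordered chamber. Put

$$\psi(u)=\Psi(e^ua,e^ub)=\mathbb P\big(u+\log a\le y_d,\ \ y_1\le u+\log b\big).$$

The event is jointly convex in $(u,y)$, so $\psi$ is log-concave by (F3). It is positive, and it tends to zero as $u\to\pm\infty$. It is also real analytic, being the expectation of a bounded statistic in the exponential family $S_2\sim W_d(n_2,e^uI)$.

Thus $\psi$ cannot be constant on an interval. It has exactly one stationary point, which is its global maximum. If (3) holds, the right side of (9) equals $\Psi(a,b)$, and the test is unbiased. Conversely, unbiasedness makes $u=0$ a maximum of $\psi$, which gives (3).

*Calibration.* We have shown that each ratio $r=b/a>1$ has exactly one pair satisfying (3). Its null acceptance probability is

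$$\Psi^*(r)=\max_{a>0}\Psi(a,ra).$$

The distribution function of $y_1$ is uniformly continuous. Hence $\Psi^*$ is continuous and tends to $0$ as $r\downarrow1$. It tends to $1$ as $r\to\infty$, and it is strictly increasing because the density of $y$ is positive on the chamber. So exactly one $r$ satisfies $\Psi^*(r)=1-\alpha$.

Finally, if $n_1=n_2$, then $\Psi(a,b)=\Psi(1/b,1/a)$. When $ab=1$, the function $\psi$ is even, so (3) holds. By uniqueness for each ratio $r$, these are the only pairs satisfying (3). ∎
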